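# Which Comparisons and Anchors Identify a Gaussian Reward Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian reward model gives each response a reward mean and a reward variance, and is the same as Thurstone's Case III model of 1927. Fang et al. (2026) identify both quantities by attaching two anchor labels to every response, with an argument that makes no use of the comparisons. We determine exactly which designs identify the model. For an arbitrary set of pairwise comparisons and anchors, we give a combinatorial condition that is necessary and sufficient for global identification at almost every parameter, and that can be checked in polynomial time. It plays the role that connectivity of the comparison graph plays for the Bradley–Terry model. When it fails, identification fails on an open set of parameters with positive variances. As consequences, we find the exact number of queries needed, show that one anchor per response suffices precisely on 2-edge-connected comparison graphs, prove that 6-connected non-bipartite graphs need no anchors while 5-connectivity is not enough, and locate the sharp threshold for random designs.

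## 1 Introduction

Annotators often disagree about which of two responses is better. Distributional reward models represent this disagreement explicitly (Siththaranjan et al., 2024), and the simplest of them treats the utility of a response as Gaussian with its own mean and variance. The variance can then be used for risk-averse selection, provided that the data determine it.

For the Bradley–Terry (BT) model, identification is classical: the scores are determined up to a shift exactly when the comparison graph is connected. For the Gaussian model, Fang et al. (2026) note that comparisons are invariant under shifting and scaling. They restore identification by asking, for every response, whether its utility exceeds each of two thresholds. This leaves open what the comparisons contribute, and whether a given data set with missing pairs and partial anchors identifies the model.

Counting equations does not settle this question, and neither does the rank of the Fisher information. The equations are nonlinear, and a design with nonsingular information can admit two isolated solutions that rank responses differently.

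We settle the question for every design. Our contributions are: (1) a necessary and sufficient condition for global identification at almost every parameter (Theorem 1), with a polynomial-time test; (2) the two results behind it, a uniqueness theorem for pairs of linear spaces and a construction of equivalent parameters with positive variances (Propositions 2 and 3); (3) sharp rules for designing preference data (Corollaries 1–4).

**Related work.** Three bodies of work are closest.

***(i) Thurstonian and heterogeneous reward models.*** Case III is due to Thurstone (1927) and was studied in psychophysics by Iverson (1987). Tsai (2000, 2003) describes equivalent covariance structures for rankings and multiple judgments. Cherapanamjeri et al. (2025) show that an unrestricted correlated probit model is identified by triples and not by pairs. Liu et al. (2025) treat annotator-dependent noise scales. We know of no earlier characterization of the designs that identify Case III.

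***(ii) Comparison graphs.*** The role of connectivity goes back at least to Ford (1957). Shah et al. (2016) and Han et al. (2026) give estimation theory on general graphs for models with one score per item.

***(iii) Rigidity.*** The local version of our problem follows from the method of Lovász (1977) and Lovász and Yemini (1982); see also Bernstein (2022) and Antolini et al. (2025). Clarke et al. (2025) count complex solutions of related square systems. Our theorem is an analogue of the characterization of global rigidity in the plane (Hendrickson, 1992; Connelly, 2005; Jackson and Jordán, 2005). For general algebraic measurements, Cruickshank et al. (2023) give separate necessary and sufficient conditions and ask for combinatorial characterizations.

We borrow four tools: Connelly's observation that equivalent generic configurations share their stresses, the likelihood correspondence (Huh and Sturmfels, 2014), the determinant of White and Whiteley (1983), and the projective invariance of stresses (Crapo and Whiteley, 1982). Unlike the proof of the planar theorem, ours needs no inductive construction of graphs.

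## 2 Preliminaries

**Gaussian reward model.** Let $V$ be a set of $n$ responses. Response $u$ has latent utility $U_u\sim\mathcal N(r_u,v_u)$ with $v_u=s_u^2>0$, independently across responses. The values $(r_u,v_u)$ are otherwise unrestricted. For known thresholds $\tau_1<\tau_2$, a comparison and an anchor have probabilities

$$
\mathbb P(U_u>U_w)=\Phi\Big(\frac{r_u-r_w}{\sqrt{v_u+v_w}}\Big),\qquad
\mathbb P(U_u\ge\tau_j)=\Phi\Big(\frac{r_u-\tau_j}{\sqrt{v_u}}\Big).
$$

Thus an anchor is a comparison with a *threshold vertex* $o_j$ of mean $r_{o_j}=\tau_j$ and variance $v_{o_j}=0$.

**Designs.** A *design* is a simple graph $G$ on $V\cup O$, where $O\subseteq\{o_1,o_2\}$, with no isolated vertex and no edge $o_1o_2$. Its edge set $E$ lists the queries. Write $\theta=(r,v)$, orient the edges arbitrarily, and for $e=uw$ put

$$
x_e=r_u-r_w,\qquad y_e=v_u+v_w,\qquad z_e=x_e/\sqrt{y_e}.
$$

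Repeated annotation of the queries reveals exactly $z=(z_e)_{e\in E}$. Two parameters are *equivalent* if they give the same $z$. A parameter is *admissible* if it is real, $v_u>0$ for $u\in V$, and $r_{o_j}=\tau_j$ for $o_j\in O$. If comparisons occur only within prompts, our results can be applied to each prompt separately.

## 3 Identifiability

An admissible $\theta$ is *identified* if every equivalent admissible parameter is an affine image $(cr+b,\,c^2v)$ with $c>0$. When both thresholds are used, this forces $c=1$ and $b=0$, so the parameter is recovered exactly.

The design is *identifying* if Lebesgue-almost every admissible $\theta$ is identified. It is *locally identifying* if this holds with the alternatives restricted to a neighborhood of $\theta$. A null set has to be allowed, because comparisons say nothing about variances when all means are equal.

For $F\subseteq E$, let $S(F)$ be the span of the linear forms $x_e,y_e$ with $e\in F$. Its dimension is $\rho(F)=\rho_1(F)+\rho_2(F)$, where $\rho_1$ is the rank of the mean forms and $\rho_2$ is the rank of the variance forms.

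Call a connected $F$ *balanced* if it is bipartite and contains no anchor. If a connected $F$ touches $n(F)$ responses and $o(F)$ thresholds, then

$$
\rho_1(F)=n(F)+o(F)-1,\qquad \rho_2(F)=n(F)-\mathbf 1\{F\text{ is balanced}\}. \tag{1}
$$

Indeed, a solution of $y_e=0$ on $F$ alternates in sign along edges, and an odd cycle or an anchor forces it to vanish. Both ranks are additive over connected components.

A set is *sparse* if every nonempty subset $F$ of it satisfies $|F|\le\rho(F)-1$. For connected $F$, this bound is $2n(F)-3$ in the balanced case and $2n(F)+o(F)-2$ otherwise. A *circuit* is a minimal non-sparse set. A circuit $C$ has $|C|=\rho(C)$, since $|C|\ge\rho(C)\ge\rho(C\setminus e)\ge|C|$.

**Proposition 1 (Local identifiability).** *The sparse sets are the independent sets of a matroid on $E$. Its rank $\operatorname{rk}(F)$ is the generic rank of the Jacobian of $(z_e)_{e\in F}$. The design is locally identifying if and only if $\operatorname{rk}(E)=2n+|O|-2$.*

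This is a direct application of Lovász's theorem, and it does not give identification. For example, suppose that two responses with parameters $(9,\tfrac12)$ and $(0,\tfrac{49}2)$ are known, and a third is compared with both. The values $(10,\tfrac12)$ and $(14,\tfrac{49}2)$ both give $z=(1,2)$. Both solutions are nondegenerate, so the ambiguity survives perturbation. Under the risk-averse score $r-2s$, the third response ranks first in one solution and second in the other.

## 4 Methodology

Our test partitions the queries into groups that must share a common scale.

**Circuit classes.** Put two edges in the same class if some circuit contains both. These classes are the components of the matroid. An edge in no circuit forms its own class. Every class is connected as a graph (Lemma 3).

**Merging.** Two classes $F,F'$ *overlap* if $S(F)\cap S(F')\neq0$. For connected classes this happens exactly when

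- they share at least two vertices, or
- they share a response and neither is balanced.

Merge overlapping classes until none remain. We call the resulting classes the *blocks* of $G$.

The order of merging is irrelevant. If a partition keeps every circuit within one part and has no overlapping parts, then it is coarser than every stage of the procedure. Hence the blocks form the finest such partition.

**Complexity.** Sparsity can be tested by minimizing the submodular function $\rho(F)-|F|$ over the sets containing each given edge. The matroid components can then be read off from the fundamental circuits of one basis. At most $|E|-1$ merges follow, so the procedure runs in polynomial time (Schrijver, 2003).

## 5 Theory

If $\theta$ and $\theta'$ are equivalent, then $t_e=\sqrt{y'_e/y_e}$ satisfies

$$
x'_e=t_ex_e,\qquad y'_e=t_e^2y_e. \tag{2}
$$

The question is therefore when $t$ must be constant. Products and quotients of vectors are coordinatewise. A point of a variety defined over $\overline{\mathbb Q}$ is *generic* if it lies in no proper subvariety defined over $\overline{\mathbb Q}$.

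**Proposition 2 (A circuit has a single scale).** *Let $L_1,L_2\subseteq\mathbb C^m$, $m\ge2$, be linear spaces defined over $\mathbb Q$ whose matroids are connected. Let $\rho$ be the sum of their rank functions. Suppose that $\rho([m])=m$ and $\rho(F)>|F|$ for every nonempty proper $F\subset[m]$. If $(x,y)\in L_1\times L_2$ is generic and a nowhere-zero vector $t$ satisfies $tx\in L_1$ and $t^2y\in L_2$, then $t$ is constant.*

The proof shows that $x$ and $tx$ are critical points of one function $\sum_e\omega_e\log x_e$. There is a line of weights $\omega$ along which both critical points can be followed explicitly. The variance equations survive along this line only if $t$ is constant.

**Proposition 3 (Several blocks give a second solution).** *If $G$ has at least two blocks, then a nonempty open set of admissible parameters is not identified.*

The difficulty here is that the second solution must be real, have positive variances, and preserve the sign of every margin. We obtain all three properties by finding a fold of the map $\theta\mapsto z$ inside the admissible region.

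**Theorem 1 (Characterization of identifying designs).** *A design is identifying if and only if it has exactly one block and that block is not balanced. For every other design, a nonempty open set of admissible parameters is not identified.*

The design of Fang et al. (2026) is the case in which merging does all the work. The two anchors of a response merge because they share that response. The resulting pairs then merge because they share $o_1$ and $o_2$.

Only the strict monotonicity of $\Phi$ is used, so Theorem 1 holds for any known strictly increasing link applied to $z_e$. Auxiliary results are in Appendix A, and all proofs are in Appendix B.

## 6 Consequences for data collection

Table 1 applies Proposition 1 and Theorem 1 to some simple designs.

| Design | Locally identifying | Identifying |
|---|---|---|
| Any bipartite comparison graph, no anchors | no | no |
| All pairs of four responses | yes | no |
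| All pairs of five responses except one | yes | yes |
| Two fully compared groups of five sharing one response | yes | yes |
| A spanning tree, every response anchored at $\tau_1$ ($n\ge2$) | yes | no |
| A spanning cycle, every response anchored at $\tau_1$ | yes | yes |

*Table 1: Local and global identification.*

**Corollary 1 (Number of queries).**

*(a) An identifying design without anchors has at least $2n-1$ comparisons. This is attained for every $n\ge5$.*

*(b) Among designs that use both thresholds, two anchors on every response and no comparisons is the only identifying design with at most $2n$ queries.*

*(c) Suppose all pairs of $n$ responses are compared. The least number of anchors giving exact recovery of almost every $(r,v)$ is $2,4,4,3$ for $n=1,2,3,4$, and $2$ for $n\ge5$.*

**Corollary 2 (One threshold).** *Let $n\ge2$, and let every response be anchored at $\tau_1$ and none at $\tau_2$. The design is identifying if and only if the comparison graph is 2-edge-connected.*

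**Corollary 3 (Connectivity).** *Every 6-connected non-bipartite comparison graph is identifying without anchors. Some 5-connected non-bipartite graphs are not even locally identifying.*

**Corollary 4 (Random designs).** *Use no anchors, and compare each pair independently with probability $(\log n+2\log\log n+c)/n$, for fixed $c$. With probability tending to one, the design is identifying if and only if every response is in at least three comparisons. The probability that it is identifying tends to $\exp(-e^{-c}/2)$.*

In Corollary 4, a graph with an isolated response counts as not identifying.

## 7 Conclusion

Whether comparisons and anchors identify a Gaussian reward model is a combinatorial property of the design, and it can be checked before any label is collected. The condition is strictly stronger than full rank of the Fisher information. Our analysis concerns population probabilities with unrestricted response-level parameters. It does not cover the additional constraints of a shared neural backbone or the size of finite-sample errors.

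## Appendix A. Auxiliary results

In the appendices the threshold means are free coordinates, so $\theta$ lies in $\Theta=\mathbb C^{V\cup O}\times\mathbb C^V$. Nothing is lost by this. By Fubini's theorem, almost every admissible parameter has a generic affine image. Conversely, a real parameter with positive variances and correctly ordered thresholds has an admissible affine image, and this normalization takes open sets to open sets.

The word *general* means outside some proper algebraic subset.

Let $S_1,\dots,S_k$ be nonzero spaces of linear forms on a complex vector space, and write $S_I=\sum_{i\in I}S_i$. A *flex* at $\theta$ is a vector $c\in\mathbb C^k$ for which some $\dot\theta$ satisfies $\ell(\dot\theta)=c_i\ell(\theta)$ for all $i$ and all $\ell\in S_i$. Constant vectors are always flexes.

**Lemma 1 (Lovász, 1977; full proof in Raz and Wigderson, 2019).** *For general $\theta$,*

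$$
\dim\sum_i(S_i\cap\theta^\perp)=\min_{\mathcal P}\sum_{I\in\mathcal P}(\dim S_I-1), \tag{3}
$$

*where $\mathcal P$ ranges over the partitions of $[k]$.*

The vectors $\dot\theta$ that witness flexes form the annihilator of $\sum_i(S_i\cap\theta^\perp)$. Those that witness the zero flex form the annihilator of $S_{[k]}$. So at a general point, the flex space has dimension $\dim S_{[k]}$ minus the number (3).

**Lemma 2 (Splits).** *Let $F\subseteq E$ be partitioned into at least two connected pieces. For a split of $F$ into nonempty unions of pieces $F'$ and $F''$, put $\lambda_j=\rho_j(F')+\rho_j(F'')-\rho_j(F)$. If every split has $\lambda_1+\lambda_2\ge2$, then $F$ is connected and every split has $\lambda_1\ge1$ and $\lambda_2\ge1$.*

From now on, $E_1,\dots,E_k$ are the blocks, $S_i=S(E_i)$, and $E_I=\bigcup_{i\in I}E_i$. Define

$$
\delta(I)=\sum_{i\in I}\rho(E_i)-\rho(E_I).
$$

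**Lemma 3 (Blocks).** *Every class arising in Section 4 is connected. For nonempty $I\subseteq[k]$,*

$$
\operatorname{rk}(E_I)=\sum_{i\in I}\big(\rho(E_i)-1\big),\qquad \delta(I)\le|I|-1.
$$

*Moreover, $\delta(I)=0$ when $|I|\le2$.*

Call $I$ *tight* if $\delta(I)=|I|-1$. Then $\operatorname{rk}(E_I)=\rho(E_I)-1$. By Lemma 1, at a general point every flex of the edges of $E_I$ is constant, and hence so is every flex of $(S_i)_{i\in I}$.

A *relation* on $I$ is a tuple $\gamma=(\gamma_i)_{i\in I}$ with $\gamma_i\in S_i$ and $\sum_i\gamma_i=0$. Relations form a space $\Gamma_I$ of dimension $\delta(I)$. Write $\gamma_i=\alpha_i+\beta_i$ for the mean and variance parts. Both $(\alpha_i)$ and $(\beta_i)$ are again relations. By linear algebra, linear functionals $q_i$ on $S_i$ come from a single parameter if and only if

$$
\sum_{i\in I}q_i(\gamma_i)=0\quad\text{for all }\gamma\in\Gamma_I. \tag{4}
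$$

Let $M_I(\theta)$ be the matrix with rows $(\gamma_i(\theta))_{i\in I}$, where $\gamma$ runs over a real basis of $\Gamma_I$. By (4), its kernel is the flex space. A *stress* at $\theta$ is a nonzero relation with $\gamma_i(\theta)=0$ for every $i$, that is, a nonzero vector of the left kernel.

For tight $I$, let $J_I$ be the determinant of $M_I$ with its last column deleted. This is a nonzero polynomial, and it vanishes exactly where a stress exists.

We call $\theta$ a *fold of $I$* if $M_I(\theta)$ has rank $|I|-2$ and

$$
\sum_{i\in I}c_i^2\,\beta_i(\theta)\ne0 \tag{5}
$$

for a nonconstant flex $c$ and a stress $\gamma$. The choices do not matter, because $\sum_i\beta_i(\theta)=\sum_ic_i\beta_i(\theta)=0$.

**Lemma 4 (Folds).** *Suppose that $[k]$ is tight and that $\theta_0$ is a real fold of $[k]$ with positive variances. Then every real $\theta$ near $\theta_0$ with $J_{[k]}(\theta)\neq0$ is equivalent to a real $\theta'$ near $\theta_0$ that is not an affine image of $\theta$.*

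## Appendix B. Proofs

### B.1 Proof of Proposition 1

The differential of $z_e$ is proportional to $2y_e\,dx_e-x_e\,dy_e$. This form spans $S(\{e\})\cap(r,2v)^\perp$. By Lemma 1, the generic rank of the rows in $F$ is the minimum of $\sum_j(\rho(F_j)-1)$ over the partitions $(F_j)$ of $F$. A singleton contributes $1$, so the minimum equals $|F|$ exactly when $F$ is sparse.

We have $\dim\Theta=2n+|O|$, and the affine orbits have dimension two. The constant rank theorem gives the last claim. ∎

### B.2 Proofs of Lemmas 2–4

**Proof of Lemma 2.** If $F$ were disconnected, some split would have $\lambda_1+\lambda_2=0$. So $F$ is connected.

Given a split, form a multigraph whose nodes are the components of $F'$ and of $F''$, with one link for each shared vertex. It is connected, and by (1) its cycle rank is $\lambda_1$. If $\lambda_1=0$, it is a tree. A leaf is then a union of pieces that shares exactly one vertex $w$ with the rest of $F$. The only possible common forms are multiples of $v_w$, so splitting off the leaf gives $\lambda_1+\lambda_2\le1$. This is a contradiction, and so $\lambda_1\ge1$.

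Put $\Delta=\rho_1-\rho_2$. By (1), a connected set has $\Delta=1$ if it touches both thresholds, and $\Delta\in\{-1,0\}$ otherwise. Now

$$
\lambda_1-\lambda_2=\Delta(F')+\Delta(F'')-\Delta(F).
$$

This is at most $1+1-1$ if $F$ touches both thresholds, and at most $0+0+1$ otherwise. Together with $\lambda_1+\lambda_2\ge2$, this gives $\lambda_2\ge1$. ∎

**Proof of Lemma 3.** Every split of a circuit $C$ has

$$
\lambda_1+\lambda_2\ge(|F'|+1)+(|F''|+1)-|C|=2. \tag{6}
$$

Thus circuits are connected. Overlapping sets share a vertex, so all classes are connected.

Call $F$ rigid if $\operatorname{rk}(F)=\rho(F)-1$. By Lemma 1, this means that at a general point every flex of $(S(\{e\}))_{e\in F}$ is constant. Single edges and circuits are rigid. A union of two overlapping rigid sets is rigid, because a common form that is nonzero at $\theta$ forces the two constants to agree. Hence every block is rigid.

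No circuit meets two blocks, so rank is additive over blocks. The bound on $\delta$ follows from $\operatorname{rk}(E_I)\le\rho(E_I)-1$. The last claim says that blocks do not overlap. ∎

**Proof of Lemma 4.** We solve (2) with $t=1+h_i$ on $E_i$ and $h_k=0$. By (4), a solution $\theta'$ exists exactly when $\sum_it_i\alpha_i(\theta)=0$ and $\sum_it_i^2\beta_i(\theta)=0$ for all relations. Equivalently,

$$
\sum_ih_i\gamma_i(\theta)+\tfrac12\sum_ih_i^2\beta_i(\theta)=0\quad\text{for all }\gamma\in\Gamma_{[k]}. \tag{7}
$$

This is a system of $k-1$ equations in $k-1$ unknowns. Let $\gamma^0$ be a real stress at $\theta_0$, and let $c$ be a real nonconstant flex with $c_k=0$. Take $\gamma^0$ as the last basis vector of $\Gamma_{[k]}$. Write $h=\sigma c+h'$, with $h'$ in a fixed complement of $c$.

By the implicit function theorem, the first $k-2$ equations determine an analytic function $h'(\sigma,\theta)$. It satisfies $h'(0,\theta)=0$ and $h'(\sigma,\theta_0)=O(\sigma^2)$. The last equation becomes $g(\sigma,\theta)=0$, where $g(0,\theta)=0$ and

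$$
g(\sigma,\theta_0)=\tfrac12\sigma^2\sum_ic_i^2\beta^0_i(\theta_0)+O(\sigma^3).
$$

By (5), the analytic function $g/\sigma$ has a simple zero $\sigma(\theta)$ with $\sigma(\theta_0)=0$.

If $\sigma(\theta)=0$, then $\partial_\sigma h(0,\theta)$ is a nonzero solution of the linear part of (7), so $J_{[k]}(\theta)=0$. For all other $\theta$, we obtain a small nonzero solution $h$. The vector $t$ is then positive and nonconstant. The linear system (2) has a real solution $\theta'$ close to $\theta$, and this is not an affine image of $\theta$. ∎

### B.3 Proof of Proposition 2

For nowhere-zero $x\in L_1$ and $y\in L_2$, put $A(x)=L_1/x$ and $B(y)=L_2/y$. Both contain the vector $\mathbf 1$. Orthogonality refers to the bilinear dot product.

**Step 1: At a generic point, $A(x)+B(y)$ is a hyperplane that contains no nonconstant rational vector.** Let the columns of $X$ and $Y$ be rational bases of $L_1$ and $L_2$, and put

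$$
D(\mu)=\det[\,X\mid-\operatorname{diag}(\mu)Y\,].
$$

By Laplace expansion, the monomials of $D$ are the products $\prod_{e\in I}\mu_e$ such that $I$ is a basis of the second matroid and $[m]\setminus I$ is a basis of the first.

Let $P_1,P_2$ be the two base polytopes. We use three standard facts (Schrijver, 2003):

- The base polytope of a connected matroid on $m$ elements has dimension $m-1$.
- $P_1+P_2=\{q:\ q(F)\le\rho(F)\text{ for all }F,\ q([m])=\rho([m])\}$.
- The intersection of two matroid base polytopes is the convex hull of the common bases (Edmonds' theorem).

By the third fact, the Newton polytope of $D$ is $P_2\cap(\mathbf 1-P_1)$. By the hypothesis on $\rho$,

$$
\mathbf 1\in\operatorname{relint}(P_1+P_2)=\operatorname{relint}P_1+\operatorname{relint}P_2.
$$

Hence the Newton polytope has dimension $m-1$. In particular, $D$ is nonconstant.

If $D(\mu)=0$, then $\xi=\mu\eta$ for some $(\xi,\eta)\in L_1\times L_2$ with $\eta\ne0$. Suppose that the zero set $F$ of $\eta$ is nonempty. Then $\xi$ also vanishes on $F$, so $(\xi,\eta)$ lies in a space of dimension $m-\rho(F)$. The line through $(\xi,\eta)$ determines $\mu$ outside $F$. Such $\mu$ therefore form a set of dimension at most

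$$
|F|+m-\rho(F)-1\le m-2.
$$

So the hypersurface $D=0$ is the closure of the image of $(x,y)\mapsto x/y$, and it is irreducible. Since $D$ has degree at most one in each variable, the polynomial $D$ is irreducible too.

The differential of $x/y$ has image $(x/y)(A(x)+B(y))$. Thus $A(x)+B(y)$ is a hyperplane at a generic point.

Suppose it contains a rational vector $\kappa$. Then $\sum_e\kappa_e\mu_e\partial_eD$ vanishes at a generic point of $D=0$. By irreducibility and degree, it is a constant multiple of $D$. So $\kappa$ takes a single value on the Newton polytope, and $\kappa$ must be a constant vector.

**Step 2: The normal vector is generic.** Write $A(x)+B(y)=\omega^\perp$. Then $\omega$ lies in $H=\mathbf 1^\perp$, and

$$
\omega/x\in L_1^\perp,\qquad\omega/y\in L_2^\perp.
$$

Over the open set where $A+B$ is a hyperplane, the triples $(x,y,\omega)$ form an irreducible variety of dimension $m+1$. Scale $\omega$ so that our triple is generic in this variety.

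Consider the cones $C_j=\{\xi\in L_j\text{ nowhere zero}:\omega/\xi\in L_j^\perp\}$. We claim that each has dimension one.

Otherwise $C_j$ contains an irreducible algebraic curve with $\xi_1=1$. The form $\sum_e\omega_e\,d\xi_e/\xi_e$ vanishes on this curve. Some $\xi_e$ has a pole at a point of its smooth completion. Let $\kappa$ be the vector of orders of the coordinates at that point. It is an integer vector, and it is nonconstant because $\kappa_1=0$. Taking the residue gives $\omega\cdot\kappa=0$, which contradicts Step 1.

The fiber of triples over $\omega$ thus has dimension at most two. So the projection to $H$, which has dimension $m-1$, is dominant, and $\omega$ is generic in $H$.

Now let

$$
\mathcal X=\{(\xi,\eta):\ \xi\in L_1\text{ nowhere zero},\ \xi_1=1,\ \eta/\xi\in L_1^\perp\}.
$$

This is a vector bundle of total dimension $m-1$. By generic smoothness, its projection to $H$ is a local isomorphism at every point over $\omega$. Consequently, a short path in $H$ starting at $\omega$ has a unique continuous lift through each such point.

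**Step 3: The second solution has the same normal.** The differential of $f(x,y)=x^2/y$ has image $f\cdot(A(x)+B(y))$. The point $f(x,y)$ is generic, hence smooth, on the closure of the image of $f$. Its tangent space there is $f\cdot\omega^\perp$.

Since $f(tx,t^2y)=f(x,y)$, the differential at $(tx,t^2y)$ maps into the same tangent space. Hence $\omega\perp A(tx)$. Also $t\in A(x)$ and $t^2\in B(y)$. Altogether,

$$
x,\ tx\in L_1,\qquad \frac\omega x,\ \frac{\omega}{tx}\in L_1^\perp,\qquad \omega\cdot t=\omega\cdot t^2=0. \tag{8}
$$

**Step 4: Deform the weights.** Let $W$ be the smallest variety over $\overline{\mathbb Q}$ that contains $(x,t,\omega)$. This point is generic in $W$, so (8) holds on $W$ near it. By Step 2, $W\to H$ is dominant. Hence $W$ is smooth at this point, and $W\to H$ is a submersion there.

The path $\omega_\sigma=\omega(1+\sigma t)$ lies in $H$ by (8). For small $\sigma$, it therefore lifts to a path $(x_\sigma,t_\sigma,\omega_\sigma)$ in $W$ that starts at $(x,t,\omega)$. On the other hand, both

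$$
\frac{\omega_\sigma}{x(1+\sigma t)}=\frac\omega x
\qquad\text{and}\qquad
\frac{\omega_\sigma}{tx}=\frac\omega{tx}+\sigma\frac\omega x
$$

lie in $L_1^\perp$. By the uniqueness of lifts in Step 2, $x_\sigma$ is proportional to $x(1+\sigma t)$, and $t_\sigma x_\sigma$ is proportional to $tx$. Thus $t_\sigma$ is proportional to $t/(1+\sigma t)$.

The identity $\omega_\sigma\cdot t_\sigma^2=0$ now gives

$$
\sum_e\frac{\omega_et_e^2}{1+\sigma t_e}=0\qquad\text{for all small }\sigma.
$$

This rational function vanishes identically, so its residue at $\sigma=-1/t_1$ is zero. Hence $\sum_{e:\,t_e=t_1}\omega_e=0$, and the indicator of $\{e:t_e=t_1\}$ lies in $\omega^\perp$. By Step 1 this indicator is constant. Therefore $t$ is constant. ∎

### B.4 Proof of Proposition 3

If $[k]$ is not tight, then $\operatorname{rk}(E)\le\rho(E)-2\le\dim\Theta-3$. On a dense open set, the fibers of $z$ then have dimension at least three, and the claim follows. So assume that $[k]$ is tight. We construct a fold to which Lemma 4 applies.

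**Step 1: Choose a minimal tight family.** Let $T$ be inclusion-minimal among the tight sets with at least two elements, and relabel so that $T=[m]$. By Lemma 3, $m\ge3$ and

$$
\delta(I)\le|I|-2\qquad\text{for }I\subsetneq T,\ |I|\ge2. \tag{9}
$$

In any split of $T$, one side has at least two blocks. Therefore

$$
\lambda_1+\lambda_2=\delta(T)-\delta(I)-\delta(T\setminus I)\ge2.
$$

By Lemma 2, $S_1$ and $S_{T\setminus\{1\}}$ share a nonzero mean form and a nonzero variance form. Hence $\{\alpha_1=0\}$ and $\{\beta_1=0\}$ are proper subspaces of $\Gamma_T$.

**Step 2: Collapse the first block.** Let $\Theta_0\subset\Theta$ be the subspace on which all forms of $S_1$ vanish. We show that a general $\theta_*\in\Theta_0$ has two properties:

(a) The flexes of $T$ are spanned by $\mathbf 1$ and the first unit vector $e_1$.

(b) The stress $\gamma^*$, which is then unique up to scale, has $\alpha_1^*\neq0$ and $\beta_1^*\ne0$.

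For (a), apply Lemma 1 to the restrictions of $S_2,\dots,S_m$ to $\Theta_0$. These are nonzero because blocks do not overlap. Put $N=\sum_{j=2}^m\dim S_j$. For $I\subseteq\{2,\dots,m\}$, the restriction of $S_I$ has dimension

$$
\sum_{j\in I}\dim S_j-\delta(I\cup\{1\}).
$$

The one-part partition gives the value $N-m$ in (3). By (9), every other partition gives at least $N-m+1$. So all flexes of the restricted family are constant.

Any witness $\dot\theta$ of a flex of $T$ at $\theta_*$ lies in $\Theta_0$, and $c_1$ is unconstrained. This proves (a).

For (b), let $Q=\prod_{j=2}^mS_j^*$, which has dimension $N$. Consider the map

$$
\pi:\Theta_0\times\mathbb C^{m-1}\to Q,\qquad \pi(\theta,t)=(t_j\,\theta|_{S_j})_{j=2}^m.
$$

The image of its differential at $(\theta_*,\mathbf 1)$ is a sum of two subspaces, of dimensions $N-(m-1)$ and $m-1$. By (a), they meet in a line. So the image of $\pi$ has dimension at least $N-1$.

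Fix a proper subspace $\Gamma'\subset\Gamma_T$. The points of $\Theta_0$ that have a stress in $\Gamma'$ form an algebraic set. Suppose this set is all of $\Theta_0$. Then every $q$ in the image of $\pi$ satisfies $q_j(\gamma_j)=0$ for $j=2,\dots,m$, for some nonzero $\gamma\in\Gamma'$. We count such $q$ according to the support $I$ of $\gamma$, which has at least two elements.

- If $I=T$, the line through $\gamma$ varies in dimension at most $m-3$, and it imposes $m-1$ independent conditions on $q$.
- If $I\ne T$, the line varies in dimension at most $\delta(I)-1\le|I|-3$, and it imposes at least $|I|-1$ independent conditions.

In both cases $q$ varies in dimension at most $N-2$, a contradiction. So a general $\theta_*$ has no stress in $\Gamma'$. Applying this to the two subspaces from Step 1 proves (b).

**Step 3: Find a hypersurface of folds of $T$.** At $\theta_*$, the first column of the square matrix defining $J_T$ vanishes. By (a), the other columns are independent. The cofactors of the first column therefore form a stress. After scaling $\gamma^*$,

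$$
dJ_T(\theta_*)=\gamma_1^*=\alpha_1^*+\beta_1^*.
$$

So the hypersurface $J_T=0$ is smooth at $\theta_*$. Let $\mathcal D$ be its irreducible component through $\theta_*$. By (b), the projections of $\mathcal D$ to $r$ and to $v$ are both submersions at $\theta_*$.

On $\mathcal D$, a suitable column and row of the adjugate matrix give a flex $c(\theta)$ and a stress that depend polynomially on $\theta$ and are nonzero near $\theta_*$. Normalize them by constants so that they equal $e_1$ and $\gamma^*$ at $\theta_*$. Let $\varphi(\theta)$ be the resulting sum in (5).

The terms with $j\ge2$ vanish to second order at $\theta_*$, and every form in $S_1$ vanishes at $\theta_*$. Hence $d\varphi(\theta_*)=\beta_1^*$. By (b), this form is nonzero on the tangent space $\ker(\alpha_1^*+\beta_1^*)$. So $\varphi$ is not identically zero on $\mathcal D$, and a general point of $\mathcal D$ is a fold of $T$.

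**Step 4: Pass from $T$ to the whole design.** We claim that at a general point of $\mathcal D$,

$$
\text{every flex of }[k]\text{ that vanishes on }T\text{ is zero.} \tag{10}
$$

This says that the columns of $M_{[k]}$ outside $T$ are independent. It is a Zariski-open condition, so it suffices to find one such point in $\mathcal D$.

For $\theta^\circ=(r^\circ,v^\circ)$, let $\Theta(\theta^\circ)$ be the subspace of all $(r,v)$ such that

- $(x_e(r))_{e\in E_T}$ is a multiple of $(x_e(r^\circ))_{e\in E_T}$, and
- $(y_e(v))_{e\in E_T}$ is a possibly different multiple of $(y_e(v^\circ))_{e\in E_T}$.

For $I\subseteq[k]$, the dimension of $S_I$ restricted to $\Theta(\theta^\circ)$ is a function of $r^\circ$ plus a function of $v^\circ$. Choose dense Zariski-open sets $\mathcal U_1$ and $\mathcal U_2$ on which all these functions are constant and all $x_e$, respectively all $y_e$, are nonzero.

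By Lemma 1, the general flex dimension of the restricted family is the same for every $\theta^\circ\in\mathcal U_1\times\mathcal U_2$. Choosing $\theta^\circ$ with $J_{[k]}(\theta^\circ)\neq0$ shows that this dimension is one.

Both projections of $\mathcal D$ are dominant, so we may instead choose $\theta^\circ\in\mathcal D\cap(\mathcal U_1\times\mathcal U_2)$. The polynomial $J_T$ depends only on the forms in $S_T$, and it is homogeneous in $r$ and in $v$ separately. Its irreducible factors have the same properties, so $\Theta(\theta^\circ)\subseteq\mathcal D$.

At a general point of $\Theta(\theta^\circ)$, a flex that vanishes on $T$ has its witness in $\Theta(\theta^\circ)$. It is therefore constant, and hence zero. This proves (10).

Now consider a fold of $T$ that satisfies (10). Restriction embeds the flex space of $[k]$ in the two-dimensional flex space of $T$. The stress on $T$, extended by zero, is a stress on $[k]$. So the flex space of $[k]$ has dimension exactly two, and the sum (5) is unchanged. A general point of $\mathcal D$ is thus a fold of $[k]$.

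**Step 5: Make the variances positive.** We find a piece of smooth real hypersurface in $\mathcal D$ on which all variances are positive. The point $\theta_*$ of Step 2 can be chosen real, in any prescribed nonempty open subset of the real points of $\Theta_0$. The real points of $\mathcal D$ near $\theta_*$ then form a smooth hypersurface whose projections to $r$ and to $v$ are open.

*Suppose that $E_1$ is not balanced.* Then $\Theta_0$ is defined by requiring that $r$ is constant and $v$ is zero on the vertices of $E_1$. Choose $\theta_*$ with all other variances positive. Since the projection to $v$ is open, some nearby real points of $\mathcal D$ have all variances positive.

*Suppose that $E_1$ is balanced,* with sides $P$ and $P'$. Now $\Theta_0$ requires that $r$ equals a constant $b$ on $P\cup P'$, and that $v=\eta$ on $P$ and $v=-\eta$ on $P'$. Choose $\theta_*$ with $b<0$, $\eta>0$, and all other means and response variances positive.

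Since the projection to $r$ is open, there is an open piece of the real hypersurface on which

- $r_u<b$ and $v_u<0$ for $u\in P'$;
- $r_u>b$ for every other vertex, and $v_u>0$ for every other response.

Define

$$
\iota_\epsilon:(r_u,v_u)\longmapsto(\tilde r_u,\tilde v_u)=\frac{(r_u,v_u)}{1+\epsilon r_u}\qquad\text{for all }u.
$$

This map has inverse $\iota_{-\epsilon}$. For $\epsilon=-1/b$, the denominator is negative exactly on $P'$. So $\iota_\epsilon$ carries our piece into the region of positive variances.

It remains to show that $\iota_\epsilon$ preserves $\mathcal D$. Let $\gamma$ be a stress of $T$ at $\theta$, and let $p_{iu}$ and $q_{iu}$ be the coefficients of $r_u$ and $v_u$ in $\gamma_i$. Keep each $q_{iu}$, and put

$$
\tilde p_{iu}=p_{iu}+\epsilon(p_{iu}r_u+q_{iu}v_u).
$$

These coefficients have three properties.

- They are supported on the vertices of $E_i$, and $\sum_u\tilde p_{iu}=\epsilon\gamma_i(\theta)=0$. Since $E_i$ is connected, the new form lies in $S_i$.
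- They satisfy $\sum_i\tilde p_{iu}=0$, so the new forms give a relation. It is nonzero, because $1+\epsilon r_u\neq0$ makes the change of coefficients invertible.
- They satisfy $\tilde p_{iu}\tilde r_u+q_{iu}\tilde v_u=p_{iu}r_u+q_{iu}v_u$, so this relation is a stress at $\iota_\epsilon(\theta)$.

Thus $(\epsilon,\theta)\mapsto\iota_\epsilon(\theta)$ maps its domain in $\mathbb C\times\mathcal D$ into $\{J_T=0\}$. The closure of its image is irreducible, and it contains $\mathcal D$ (take $\epsilon=0$). It therefore equals $\mathcal D$.

**Step 6: Conclude.** A piece of real hypersurface in $\mathcal D$ is Zariski dense in $\mathcal D$. By Steps 4 and 5, there is a real fold of $[k]$ with positive variances. If both thresholds are used, we may also require $r_{o_1}\ne r_{o_2}$, because $\mathcal D$ projects dominantly to $r$.

Lemma 4 gives an open set of parameters $\theta$, each with a nearby equivalent $\theta'$ that is not an affine image of it. If necessary, replace $r$ by $-r$ in both parameters to order the thresholds correctly. Normalizing both to be admissible completes the proof. ∎

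### B.5 Proof of Theorem 1

If there are at least two blocks, Proposition 3 applies.

If the only block is balanced, add a small constant to the variances on one side and subtract it on the other. This preserves $z$, and it is not an affine change unless all means are equal.

Now suppose that there is one block and that it is not balanced. Let $\theta$ be generic with positive variances, let $\theta'$ be equivalent to it, and define $t>0$ as in (2).

On any circuit, (6) and Lemma 2 show that the matroids with ranks $\rho_1$ and $\rho_2$ are both connected. By Proposition 2, $t$ is constant on every circuit, and hence on every circuit class.

Suppose that $t=c$ on $F$ and $t=c'$ on an overlapping class $F'$. The two spans share a nonzero rational form $\ell$ that involves only means or only variances. By genericity, $\ell(\theta)\neq0$. Evaluating $\ell(\theta')$ from each side gives $c=c'$ or $c^2=c'^2$. Since both are positive, $c=c'$.

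Hence $t$ equals a single constant $c$ on $E$. Because $G$ is connected, $r'=cr+b$. Because $G$ is not balanced, (1) gives $v'=c^2v$. ∎

### B.6 Proofs of the corollaries

**Proof of Corollary 1.** (a) Proposition 1 requires $|E|\ge2n-2$. In the case of equality, $E$ is sparse, so the circuit classes are single edges. Two single comparisons never overlap, so there are several blocks.

For $n\ge5$, take a wheel on $n$ vertices and add one chord to its rim. This graph has $2n-1$ edges. A proper subset of its edges on $j$ vertices has at most $2j-2$ edges, and equality forces a triangle. The graph is therefore a non-bipartite circuit, and it is identifying.

(b) An identifying design with at most $2n$ edges is sparse, so merging starts from single edges. Two single edges overlap only if they are the two anchors of one response.

Suppose that a further single edge overlaps a class consisting of both anchors on each of $j$ responses. Then it is a comparison between two of those responses. Together they form $2j+1$ edges with $\rho=2j+1$, which contradicts sparsity.

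By induction, every class with more than one edge consists of both anchors on some set of responses. A single block is thus the two-anchor design. That design is identifying, as noted after Theorem 1.

(c) Exact recovery needs both thresholds, hence at least two anchors. For $n\ge2$, part (b) also requires at least $2n+1-\binom n2$ anchors. These are the stated lower bounds.

For $n\le2$, anchor every response twice. For $n=3$, three anchors at $\tau_1$ form a circuit together with the comparisons, by (1). For $n=4$, two anchors at $\tau_1$ do so. For $n\ge5$, the comparisons already form one non-balanced block, by (a). In each case with $n\ge3$, one anchor at each unused threshold then merges with the block. ∎

**Proof of Corollary 2.** By (1), a comparison cycle together with the anchors of its vertices is a circuit. In a 2-edge-connected graph, every comparison therefore lies in one class with the anchors of both its endpoints. Connectivity gives a single block.

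Otherwise, split the responses into two nonempty sets joined by at most one comparison $e$. Let $F_1,F_2$ be the edges within the two sides, including the anchors. The parts $F_1$, $F_2$ and, if present, $\{e\}$ do not overlap.

Suppose that a circuit $C$ meets two parts, and put $C_j=C\cap F_j$. If both $C_j$ are nonempty, then

$$
|C|\le\rho(C_1)+\rho(C_2)-1\le\rho(C)-1.
$$

If $C=C_j\cup\{e\}$, then $|C|\le\rho(C_j)\le\rho(C)-2$. Both cases contradict $|C|=\rho(C)$. So the blocks refine this partition, and there are at least two. ∎

**Proof of Corollary 3.** We adapt the counting argument of Lovász and Yemini (1982). Suppose that there are $k\ge2$ blocks, with $n_i$ vertices each. Any two share at most one vertex. By Lemma 3, $\sum_i(2n_i-3)\le2n-2$.

Let $Z$ be the set of vertices that lie in at least two blocks, and let $a_i$ be the number of these in block $i$. Cancelling the other vertices gives

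$$
\sum_i(2a_i-3)\le2|Z|-2. \tag{11}
$$

If block $i$ has a vertex outside $Z$, then 6-connectivity forces $a_i\ge6$. Otherwise $a_i=n_i\ge2$.

We claim that $\sum_{i\ni w}(2-3/a_i)\ge2$ for every $w\in Z$. If some block at $w$ has $a_i\ge6$, the sum is at least $\frac32+\frac12$. Otherwise $\sum_{i\ni w}(a_i-1)\ge\deg w\ge6$, and the claim follows from $2-3/a\ge(a-1)/3$ for $2\le a\le5$.

Summing over $w$ gives $\sum_i(2a_i-3)\ge2|Z|$, which contradicts (11). So there is one block, and Theorem 1 applies.

For sharpness, replace each vertex of $K_6$ by a copy of $K_{5,5}$, and attach its five edges to the five vertices of one side. Deleting four vertices leaves every copy connected and removes at most four joining edges, so the graph is 5-connected. It contains a 9-cycle. Its rank is at most $6\cdot17+15=117$, whereas $2n-2=118$. ∎

**Proof of Corollary 4.** Deleting all edges at a response lowers $\rho$ by at least two, and any two edges form a sparse set. So every response in a circuit has degree at least three in that circuit.

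Let $w$ have degree one or two. Its edges are therefore singleton classes. Such an edge can overlap only a class containing $w$, and the edges at $w$ do not overlap each other. They remain singleton blocks, so minimum degree three is necessary.

For sufficiency we pass to the 6-core, as Jackson et al. (2007) do for planar rigidity. Write $p$ for the edge probability. The expected number of vertices of degree at most six is $O(\log^6n)$. The expected number of pairs of such vertices within distance two is

$$
O\big((p+np^2)\log^{12}n\big)=o(1).
$$

So, with high probability, deleting the vertices of degree at most five leaves the 6-core $H$, with $n-o(n)$ vertices. All neighbors of deleted vertices lie in $H$.

By Łuczak (1991), for fixed $j\ge3$ the $j$-core of a binomial random graph is, with high probability, empty or $j$-connected. Also, $H$ is not bipartite, because with high probability there is no independent set of size $n/3$. By Corollary 3, $H$ forms a single block.

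Now add to $H$ a deleted vertex and any three of its edges. Then $\rho$ increases by two, so the rank increases by at most two. Some circuit therefore contains a new edge. By the first paragraph, it contains all three new edges and an edge of $H$. So when the minimum degree is at least three, every edge lies in the block of $H$.

The probability of minimum degree at least three tends to $\exp(-e^{-c}/2)$ (Erdős and Rényi, 1961). ∎
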